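# The price of harmless replanning in networked control with finite lookahead

Claude

*Autonomous unpublished manuscript*

Abstract— **We consider a controller that looks $d$ steps ahead and sends packets of $d$ actions to a deterministic plant. The action set is finite, rewards lie in $[0,1]$, and the discount factor is $\gamma$. Optimistic planning then loses at most $\gamma^d/(1-\gamma)$ from every transmission instant, yet additional transmissions can lower its return. We determine the worst-case cost of removing this anomaly with a deterministic strategy. Reducing the known bound on the anomaly by a fraction $\lambda$ multiplies the best possible loss guarantee by $\lambda d+O(\log d)$. The lower bound allows unlimited memory and computation, and a warm-started form of optimistic planning attains it. For strategies that choose each action from the time and the remaining lookahead tree alone, as dynamic programming does, there is a critical discount factor. Anomaly-free strategies of this type can achieve loss $O((\sqrt2\gamma)^d)$ when $\gamma<1/\sqrt2$, and this exponential rate is optimal. When $\gamma>1/\sqrt2$, their loss is bounded away from zero, however large $d$ is.**

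## I. Introduction

A common way to save bandwidth in a *networked control system* (NCS) is to send a sequence of inputs in each packet. The actuator applies the sequence until a new packet replaces it. When the network is shared, the replacement instants depend on other traffic, so a designer would like to know that an additional transmission cannot make the closed loop worse.

Buşoniu, Postoyan and Daafouz [1] generate the sequences with *optimistic planning* (OP) [2]. Their clock-triggered strategy (COP) with depth $d$ is $\frac{\gamma^d}{1-\gamma}$-optimal for every transmission period $d'\le d$. They also show that period 1 can be worse than period $d$. Their Theorem 5 bounds the damage from replanning after $d'$ steps by $\frac{\gamma^{d'+d}}{1-\gamma}$ and states that this is tight for OP. It leaves open whether another planner could keep the near-optimality guarantee and avoid the damage.

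In this paper, we answer this question for deterministic strategies whose lookahead and packet length are both $d$, with near-optimality required at every transmission instant. Call a strategy *monotone* if adding transmissions never lowers its return. We show that the best monotone strategy has worst-case loss $(1+o(1))\,d\,\frac{\gamma^d}{1-\gamma}$, and that the trade-off between this strategy and COP is asymptotically a straight line. Thus, even a one percent reduction of the worst-case damage costs a factor of order $d$ in near-optimality.

The strategy that attains this trade-off revises its previous packet. COP instead belongs to the class of *stagewise* strategies, in which each action depends only on the time and on the part of the lookahead tree below the state where it will be applied. We show that monotonicity is exponentially more expensive in this class. For $\gamma>1/\sqrt2$, which covers all the discount factors used in [1], it rules out any guarantee that tends to zero with $d$.

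The classical lower bounds for planning concern a single decision [2], [3]. We use their device of hiding rewards where the planner has not looked. In model-predictive control, [4] gives performance bounds for varying update intervals and finds that longer intervals can have better bounds. Retaining the previous sequence as a candidate is standard [5], and [6] studies updates on shrinking horizons. The closest algorithm is that of Pannek and Worthmann [7], which accepts an update only if it preserves a suboptimality estimate. These results control a *bound* on performance, whereas monotonicity compares the *actual returns* of two closed loops. Our acceptance test compares a lower bound for one action with an upper bound for another, an idea from B* search [8]. To our knowledge, the price of monotonicity has not been determined before.

Section II recalls the control problem and OP. Section III gives the setting, the algorithm and the results, which are proved in Section IV. Section V concludes.

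## II. Background

### A. Optimal control problem

A *problem* consists of an arbitrary state space, an initial state $x_0$, dynamics $x_{k+1}=f(x_k,u_k)$ and a reward function $\rho$. The objective is to maximize the return $\sum_{k\ge0}\gamma^k\rho(x_k,u_k)$. We call $\rho(x_k,u_k)$ the reward at time $k$, and denote the optimal value by $V^*$.

*Assumption 1:* The action set $U$ is ordered and has $M\ge2$ elements, rewards lie in $[0,1]$, and $\gamma\in(0,1)$. The model is exact. □

Both $U$ and $\gamma$ are fixed throughout. For a sequence $\boldsymbol u$ of length $j$ that visits $x_0=x,\dots,x_j$, let $\boldsymbol u|_i$ be its prefix of length $i$, and set

$$\ell_x(\boldsymbol u)=\sum_{i<j}\gamma^i\rho(x_i,u_i),\qquad v_x(\boldsymbol u)=\ell_x(\boldsymbol u)+\gamma^jV^*(x_j),\qquad w_j=\frac{\gamma^j}{1-\gamma}.$$

Let $V_j(x)=\max_{\boldsymbol u\in U^j}\ell_x(\boldsymbol u)$. The *gap* of an action at horizon $j\ge1$ is

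$$g_j(x,u)=V_j(x)-\rho(x,u)-\gamma V_{j-1}(f(x,u)),$$

and $g^*$ is defined in the same way from $V^*$. Then

$$0\le V^*-V_j\le w_j,\qquad |g^*-g_j|\le w_j. \tag{1}$$

The *$j$-view* from $x$ consists of the states and rewards along all sequences of length at most $j$ from $x$.

### B. Optimistic planning

OP [2] grows a tree of sequences from $x$. It repeatedly selects and expands the leaf with the largest bound $b_x(\boldsymbol u)=\ell_x(\boldsymbol u)+w_{|\boldsymbol u|}$. We break ties lexicographically, and write $\mathrm{OP}(x,j)$ for the first selected leaf of depth $j$. Up to ties, this is the sequence used in [1].

Since $b_x$ is nonincreasing along paths, $\mathrm{OP}(x,j)$ is the lexicographically first maximizer of $\ell_x$ over $U^j$. Some leaf always begins an optimal sequence, so every expanded node satisfies

$$b_x(\boldsymbol u)\ge V^*(x). \tag{2}$$

Hence $\mathrm{OP}(x,d)$ uses at most $N_d(x)$ expansions, where $N_d(x)$ counts the sequences of length at most $d$ with $V^*(x)-v_x(\boldsymbol u)\le w_{|\boldsymbol u|}$. The exponential growth rate of $N_d(x)$ is the branching factor $\kappa(x)$ of [1].

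## III. Monotone planning for networked control systems

### A. Setting

A *schedule* is an infinite set $S=\{0=k_0<k_1<\cdots\}$ of integers with $k_{i+1}-k_i\le d$. At each $k\in S$, the controller obtains the $d$-view from $x_k$ and sends $d$ actions, which overwrite the actuator's buffer.

A *strategy* is any deterministic rule for choosing these packets. It may remember all earlier views and use unlimited computation. It may even know $S$ in advance, although our algorithms do not use future instants.

Let $R_k^S$ be the closed-loop return from time $k$, discounted from $k$. The *loss* of a strategy is

$$\varepsilon=\sup\big(V^*(x_k)-R_k^S\big),$$

over all problems, schedules $S$ and instants $k\in S$. Including the later instants excludes strategies that plan once and ignore all further information.

For schedules $S\subsetneq S'$, let $s$ be the last instant of $S$ before the first instant of $S'\setminus S$. The *harm* of a strategy is

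$$\delta=\sup\ \gamma^{-s}\big(R_0^S-R_0^{S'}\big),$$

over all problems and all such pairs. A strategy is *monotone* if $\delta=0$.

COP sends $\mathrm{OP}(x_k,d)$ and satisfies

$$\varepsilon\le w_d,\qquad \delta\le w_{d+1}. \tag{3}$$

The first bound is that of [1, Theorem 3]. It holds for every schedule, because replanning never decreases the total reward of the applied and planned actions. The second follows by applying the first at the earliest additional instant, where both closed loops are in the same state. It is the closed-loop counterpart of [1, Theorem 5] in its worst case $d'=1$.

Finally, write $z=(k,x)$ and $f(z,u)=(k+1,f(x,u))$, and extend functions of $x$ to $z$ by ignoring $k$. A strategy is *stagewise* if there are rules $\pi_1,\dots,\pi_d$ such that $\pi_j(z)$ depends only on $k$ and the $j$-view from $x$, and the packet sent at $z$ is $\Pi_d(z)$, where

$$\Pi_0(z)=(),\qquad \Pi_j(z)=\big(\pi_j(z),\ \Pi_{j-1}(f(z,\pi_j(z)))\big).$$

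COP is stagewise. So is backward dynamic programming with any problem-independent terminal function or stage weights and a fixed order for breaking ties.

### B. Algorithm

*Guarded OP* (GOP) starts from the unapplied part of the previous packet. It replans from the first action whose gap exceeds a fraction $\lambda$ of the reward that could lie beyond the horizon.

---

**Algorithm 1** GOP: guarded optimistic planning, one transmission

**Input:** state $x$, depth $d$, guard $\lambda\in[0,1]$, unapplied part $\boldsymbol u$ of the previous packet (empty at time 0)

1. **for** $j=|\boldsymbol u|+1,\dots,d$ **do**
2. &emsp;let $y_0=x,y_1,\dots,y_{j-1}$ be the states along $\boldsymbol u$
3. &emsp;let $i$ be the first index in $\{0,\dots,j-2\}$ with $g_{j-i}(y_i,u_i)>\lambda w_{j-i}$, or $i=j-1$ if there is none
4. &emsp;$\boldsymbol u\leftarrow(\boldsymbol u|_i,\ \mathrm{OP}(y_i,j-i))$
5. **end for**

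**Output:** packet $\boldsymbol u$

---

The loop advances the horizon one step at a time, even after a long silence. As a result, different schedules perform the same revisions until one of them revises an action that the other has already applied.

*Example 1: The guard prevents a harmful revision.* Let $\gamma=0.8$ and $d=2$. The action at time 0 has no effect. At time 1, the controller chooses between the reward streams $(0.1,0,1,1,1,\dots)$ and $(0,0.2,0,0,\dots)$. The packet sent at time 0 selects the first stream, worth $3.3$. If COP also transmits at time 1, it switches to the second, worth $0.16$. GOP with $\lambda=1$ keeps the first, because the observed gap $0.06$ is below $w_2=3.2$. □

### C. Analysis

All results hold under Assumption 1 and in the setting of Section III-A. Let

$$T=\left\lceil\frac{\log(d+1)}{\log(1/\gamma)}\right\rceil .$$

*Theorem 2:* For $d\ge1$ and $\lambda\in[0,1]$, GOP satisfies

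$$\varepsilon\le\big(1+\lambda(d-1)\big)w_d,\qquad \delta\le(1-\lambda)w_{d+1}.$$

A transmission at $x$ requires at most $d^2M^{T+1}N_d(x)=d^{O(1)}N_d(x)$ expansions. If $\mathrm{OP}(y,j)$ requires at most $C\kappa^j$ expansions for all $y$ and $j$, with $\kappa>1$, then GOP requires $O(\kappa^d)$. □

Thus $\lambda=0$ recovers (3), and $\lambda=1$ removes the anomaly without changing the exponential rate of the computation bound. The next result shows that no strategy has an asymptotically better trade-off.

*Theorem 3:* For $d\ge1$ and $\lambda\in[0,1]$, every strategy with $\delta\le(1-\lambda)w_{d+1}$ has

$$\varepsilon\ge\big(\lambda(d-3T)-1\big)w_d.\qquad\square$$

The two theorems match, including the leading constant, for every fixed $\lambda>0$. In particular, a strategy with loss $O(w_d)$ has harm at least $(1-O(1/d))w_{d+1}$. A monotone strategy regains the guarantee $w_d$ at depth $d+\log_{1/\gamma}d+O(1)$, and no sooner. We next turn to stagewise strategies.

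*Theorem 4:* Let $\varepsilon_d$ be the infimum of the loss over monotone stagewise strategies of depth $d$.

(i) If $\gamma>1/\sqrt2$, then $\inf_d\varepsilon_d>0$.

(ii) If $\gamma<1/\sqrt2$, then $\varepsilon_d=O((\sqrt2\gamma)^d)$.

(iii) For every $\gamma$, $\lim_{d\to\infty}\varepsilon_d^{1/d}=\min\{1,\sqrt2\gamma\}$. □

So for $\gamma>1/\sqrt2$, COP cannot be repaired by changing its terminal values, weights or tie-breaking within the stagewise class. The strategy in (ii) uses the time modulo 8. The following example shows where the threshold comes from.

*Example 2: No mistake can be corrected first.* Consider four types of state. At types A and B, one action is *bad*. The table gives the cost and the next type.

| Type | Bad action | Other actions |
|---|---|---|
| A | cost $\alpha$, next O | cost 0, next B |
| B | cost 1, next Z | cost 0, next A |
| Z | none | cost 0, next B |
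| O | none | cost 0, next O |

Zero cost is always attainable. Suppose, however, that a planner takes the bad action wherever there is one, and that we correct only its first action.

- At B, the costs $(1,0)$ become $(0,\alpha)$. This is worse if $\gamma\alpha>1$.
- At A, the costs $(\alpha,0,0,\dots)$ become $(0,1,0,1,\dots)$. This is worse if $\gamma/(1-\gamma^2)>\alpha$.

Some $\alpha$ satisfies both conditions exactly when $\gamma>1/\sqrt2$. For $\gamma=0.8$, we can take $\alpha=1.28$, and four steps suffice to see the second effect. □

## IV. Proofs

For $t<k\le t+d$, we use the schedule

$$S_{t,k}=\{0,1,\dots,t\}\cup\{k,k+1,\dots\}.$$

### A. Proof of Theorem 2

*Loss.* After iteration $j$, every position $i$ satisfies $g_{j-i}(y_i,u_i)\le\lambda w_{j-i}$, and the last gap is zero. Telescoping gives

$$V_j(x)-\ell_x(\boldsymbol u)=\sum_{i<j}\gamma^ig_{j-i}(y_i,u_i)\le\lambda(j-1)w_j. \tag{4}$$

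The same inequality holds for every nonempty suffix, with its own initial state and length.

Let $\boldsymbol p_H$ consist of the actions already applied followed by $\boldsymbol u$, after the iteration that brings their total length to $H$. Let $\boldsymbol p_0$ be empty. Each $H\ge1$ occurs once, at the instant

$$\tau(H)=\min\{t\in S:t+d\ge H\}\le H-1.$$

Rewards are nonnegative and OP maximizes $\ell$, so $\ell_{x_0}(\boldsymbol p_H)$ is nondecreasing in $H$. All but at most the last $d$ actions of $\boldsymbol p_H$ have been applied. Therefore

$$\ell_{x_0}(\boldsymbol p_H)\uparrow R_0^S. \tag{5}$$

In particular, for $k\in S$, the return $R_k^S$ is at least the $\ell$-value of the packet sent at $k$. The loss bound follows from (1) and (4).

*Harm.* Let $S\subsetneq S'$, and use primes for the run under $S'$. Then $\tau'\le\tau$, with equality for $H\le s+d$. If $\boldsymbol p_H=\boldsymbol p'_H$ for all $H$, the returns agree. Otherwise, take the first $H$ at which they differ.

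Both runs revise $\boldsymbol p_{H-1}$, whose states and actions we denote by $x_i,u_i$. Both use the test $g_{H-i}(x_i,u_i)>\lambda w_{H-i}$ at absolute position $i$, but their scans start at $\tau(H)$ and $\tau'(H)$, respectively. Hence the primed run revises at a position $i<\tau(H)$ where the test holds, and $H\ge s+d+1$.

The unprimed run has already applied $\boldsymbol p_{H-1}|_{i+1}$. By (1) and (5),

$$\begin{aligned}
R_0^S&\le\ell_{x_0}(\boldsymbol p_{H-1}|_{i+1})+\gamma^{i+1}V_{H-i-1}(x_{i+1})+w_H\\
&=\ell_{x_0}(\boldsymbol p'_H)-\gamma^ig_{H-i}(x_i,u_i)+w_H\\
&\le R_0^{S'}+(1-\lambda)w_H.
\end{aligned}$$

Since $w_H\le\gamma^sw_{d+1}$, the harm bound follows.

*Computation.* The calls $\mathrm{OP}(y_i,j-i)$, $0\le i<j$, supply everything needed in iteration $j$. Under the uniform bound, all iterations together cost at most $C\kappa^d(1-1/\kappa)^{-2}$.

In general, take a node expanded in one of these calls and prepend $\boldsymbol u|_i$. This gives a sequence $\boldsymbol q$ from $x$ of length $l\le j-1$. By (2), and by (1) and (4) for the current $\boldsymbol u$,

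$$\ell_x(\boldsymbol q)+w_l\ge v_x(\boldsymbol u|_i)\ge\ell_x(\boldsymbol u)\ge V^*(x)-jw_{j-1}.$$

Thus $V^*(x)-v_x(\boldsymbol q)\le(d+1)w_l\le\gamma^{-T}w_l$. The ancestor $T$ levels above $\boldsymbol q$, or the root if $l<T$, is therefore counted by $N_d(x)$. Each of the at most $d^2$ calls expands at most $M^{T+1}N_d(x)$ nodes. ∎

### B. Proof of Theorem 3

We build a staircase of small improvements along the first packet. Together they are large, but each can be reversed by rewards beyond the horizon.

Write $w=w_d$ and $m=3T$. We may assume $d>m$, $\lambda>1/d$ and $\varepsilon\le dw$, since otherwise the claim is immediate.

*The problems.* The state records the time and the actions applied from time $m$ onward. Earlier actions have no effect. All rewards before time $d$ are zero, so the first packet under $S_{0,d}$ is a fixed sequence $\boldsymbol a$, whatever the later rewards are.

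The *exit time* $e$ of a trajectory is the first $k\in\{m,\dots,d-1\}$ with $u_k\ne a_k$, and $e=d$ if there is none. From time $d$ onward, $e$ is a function of the state. Put

$$\Delta=(\lambda-1/d)\gamma^Tw.$$

In problem $P$, the reward at each time $d,\dots,d+T-1$ is

$$\frac{(d-e)\Delta}{(1-\gamma^T)w}\le\frac{d\gamma^T}{1-\gamma^T}\le1,$$

and later rewards are zero. The return is then $(d-e)\Delta$.

For $0\le t\le T$, obtain $P_{t,e'}$ from $P$ by replacing all rewards from time $d+t$ onward by $\mathbf 1\{e=e'\}$. Its return is

$$(d-e)\Delta_t+\gamma^tw\,\mathbf 1\{e=e'\},\qquad \Delta_t=\frac{1-\gamma^t}{1-\gamma^T}\Delta\in[0,\Delta]. \tag{6}$$

The views up to time $t$ are unchanged. So under $S_{t',k}$ with $t'\le t$, the actions before time $k$ are the same in $P_{t,e'}$ as in $P$.

*Claim: in $P$, the run under $S_{t,k}$ has $e\ge k$, for all $0\le t\le T$ and $m\le k\le d$.*

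This is trivial for $k=m$, and holds for $(t,k)=(0,d)$ by the definition of $\boldsymbol a$. If it failed for $(0,k)$ with $k<d$, then in $P_{0,d}$ the schedules $S_{0,d}\subsetneq S_{0,k}$ would have returns $w$ and $0$. This contradicts $\delta\le\gamma w$.

Now let $t\ge1$ and $m\le k<d$, and assume the claim for $(t,k)$ and $(t-1,k+1)$. Let $e'$ be the exit time under $S_{t,k+1}$ in $P$.

Suppose $e'<k$. In $P_{t,e'}$, compare $S_{t,k+1}\subsetneq S_{t,k}$, for which $s=t$. The first run exits at $e'$ and the second at $k$ or later. By (6), the first return exceeds the second by at least $\gamma^tw$. Hence $\delta\ge w$, a contradiction.

Suppose $e'=k$. In $P_{t,k+1}$, compare $S_{t-1,k+1}\subsetneq S_{t,k+1}$, for which $s=t-1$. The second run has return $(d-k)\Delta_t$. The first can still achieve $e=k+1$ at its transmission instant $k+1$, so its return is at least

$$(d-k-1)\Delta_t+\gamma^tw-\gamma^{k+1}\varepsilon.$$

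Since $\gamma^{k+1}\varepsilon\le\gamma^{3T}dw<\gamma^Tw/d$, the difference of the returns exceeds

$$\gamma^tw-\Delta-\gamma^Tw/d=\gamma^tw-\lambda\gamma^Tw\ge(1-\lambda)\gamma^tw.$$

Hence $\delta>(1-\lambda)w_{d+1}$, again a contradiction. Thus $e'\ge k+1$, and the claim follows by induction.

Under $S_{T,d}$, the strategy therefore collects no reward in $P$. At the transmission instant $T<m$, exit time $m$ is still available. Consequently

$$\varepsilon\ge\gamma^{-T}(d-m)\Delta=(d-3T)(\lambda-1/d)w\ge\big(\lambda(d-3T)-1\big)w.\qquad∎$$

### C. Lower bounds in Theorem 4

Fix $r\in[\gamma,1)$ with $r>1/\sqrt2$. We show that every monotone stagewise strategy has

$$\varepsilon\ge c(\gamma/r)^d, \tag{7}$$

where $c>0$ depends only on $\gamma$ and $r$. Taking $r=\gamma$ proves (i). For $\gamma\le1/\sqrt2$, letting $r\downarrow1/\sqrt2$ gives $\liminf_d\varepsilon_d^{1/d}\ge\sqrt2\gamma$.

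*A consequence of monotonicity.* In any problem, for $z=(k,x)$ with $k\ge d$, and for $1\le i<j\le d$,

$$v_x(\Pi_{j-1}(z)|_i)\le v_x(\Pi_j(z)|_i)+\varepsilon. \tag{8}$$

To see this, prepend a chain of $k$ new zero-reward states leading to $x$ under all actions. Put $t=k-d+j$. From time $k$, the schedules $S_{t-1,k+i}\subsetneq S_{t,k+i}$ apply $\Pi_{j-1}(z)|_i$ and $\Pi_j(z)|_i$, respectively. The first return from time $k$ is at least $v_x(\Pi_{j-1}(z)|_i)-\varepsilon$. The second is at most $v_x(\Pi_j(z)|_i)$, and monotonicity gives (8).

*The problem.* Choose an even $h$ and a number $\alpha$ with

$$1/r<\alpha<r+r^3+\dots+r^{h-1}.$$

Set

$$c_0=\min\{1,\ r\alpha-1,\ r+r^3+\dots+r^{h-1}-\alpha\},\qquad \mu_n=(\gamma/r)^{d-n}/\alpha.$$

The states are the finite action words, and the dynamics append the action. A word of length $n$ is considered at time $d+n$. Assign types and costs as in Example 2, starting with type B at the empty word. At types A and B, declare $\pi_1(z)$ to be the bad action.

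Costs are charged with delay $h$. For $0\le n<d$, every action at a word of length $n+h$ has reward $1-\mu_n\chi$, where $\chi$ is the cost incurred at depth $n$ along that word. All other rewards equal 1. These rewards lie in $[0,1]$.

The rewards in the $h$-view from a word depend only on costs incurred before reaching that word. The bad actions are therefore well defined by induction on length. Moreover, all branches of this view carry the same rewards.

Future costs can always be avoided. So a sequence $\boldsymbol u$ from a word $x$ of length $n$, with costs $\chi_0,\dots,\chi_{i-1}$ and $n+i\le d$, satisfies

$$V^*(x)-v_x(\boldsymbol u)=\gamma^h\mu_n\sum_{l<i}r^l\chi_l. \tag{9}$$

*Every level takes the bad action.* Suppose that $\varepsilon<c_0\gamma^h\mu_0$, so in particular $\varepsilon<w_h$. We show by induction on $j$ that $\pi_j$ is bad at every word of type A or B with length $n\le d-j$. This holds for $j=1$ by construction.

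Let $2\le j\le h$, and suppose $\pi_j(z)\ne\pi_{j-1}(z)$. Change the rewards beyond the $h$-view from $z$ to 1 below $\pi_{j-1}(z)$ and to 0 below the other actions. Neither decision changes, and (8) with $i=1$ gives $\varepsilon\ge w_h$, a contradiction.

Let $j>h$, and suppose $\pi_j(z)$ is not bad. By induction, $\Pi_{j-1}(z)$ takes the bad action whenever there is one, and so does $\Pi_j(z)$ after its first step.

- At type B, take $i=2$. The two cost sequences are $(1,0)$ and $(0,\alpha)$.
- At type A, take $i=h$. They are $(\alpha,0,\dots,0)$ and $(0,1,0,1,\dots,0,1)$.

In both cases, (8) and (9) give $\varepsilon\ge c_0\gamma^h\mu_n\ge c_0\gamma^h\mu_0$, a contradiction. This completes the induction.

In particular, $\pi_d$ is bad at the empty word. Prepend a chain of length $d$ and transmit at time $d$. Then (9) gives $\varepsilon\ge\gamma^h\mu_0$, contrary to our supposition. This proves (7) with $c=c_0\gamma^h/\alpha$. ∎

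### D. Upper bound in Theorem 4

Let $q=\sqrt2\gamma<1$. To justify changing an action, a strategy must predict its own later returns more accurately than its loss bound allows. We therefore first build a reference policy whose value supplies these predictions. Constants depend only on $\gamma$, and an integer $n\ge1$ is chosen in Step 4.

*Step 1: The reference policy.* For $1\le m\le n$, let $\sigma_m(z)$ be the first action $u$ with $g_l(z,u)\le3w_l$ for all $1\le l\le m$. By (1), optimal actions qualify, and

$$g^*(z,\sigma_m(z))\le4w_m,\qquad \sigma_m(z)\ne\sigma_n(z)\ \Rightarrow\ g^*(z,\sigma_m(z))>2w_n. \tag{10}$$

Give $z=(k,x)$ the color $k\bmod8$. We define a policy $\bar\pi$ one color at a time, a device familiar from distributed graph algorithms [9]. Put $\theta_c=16^{-c}w_n/8$ and $\theta=\theta_7=2^{-31}w_n$.

Let $W_c$ be the optimal value when the actions at colors below $c$ are prescribed by $\bar\pi$, and let $Q_c(z,u)=\rho(z,u)+\gamma W_c(f(z,u))$. Thus $W_0=V^*$, and $W:=W_8$ is the value of $\bar\pi$.

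At color $c$, take estimates of $Q_c(z,\cdot)$ accurate to $\theta_c$, as specified below. Set $\bar\pi(z)=\sigma_n(z)$ if the estimate for $\sigma_n(z)$ is within $4\theta_c$ of the largest. Otherwise take the first action with the largest estimate. In terms of $Q_c$, this choice loses at most $6\theta_c$, and any departure from $\sigma_n(z)$ gains more than $2\theta_c$.

Summing these losses over future visits to color $c$, and using $\gamma^8<1/16$, we obtain

$$0\le W_c-W_{c+1}\le7\gamma^i\theta_c$$

at a state $i\ge0$ steps before the next such visit. Hence $V^*-w_n\le W_c\le V^*$ for all $c$. At color $c$, moreover,

$$0\le Q_c-Q_8\le7\theta_c(1/16+1/15)<\theta_c.$$

Writing $g(z,u)=W(z)-\rho(z,u)-\gamma W(f(z,u))$, we conclude that

$$|g-g^*|\le w_n,\qquad \bar\pi(z)\ne\sigma_n(z)\ \Rightarrow\ g(z,\sigma_n(z))\ge\theta. \tag{11}$$

To obtain the estimates, run $p=62$ steps of dynamic programming from terminal values $V_n$, respecting the actions already prescribed. The bound on $W_c$ uses only earlier colors, and with (1) it gives $|V_n-W_c|\le w_n$. The error is thus at most $\gamma^pw_n\le\theta$. By induction, color $c$ uses only the $(n+(c+1)p)$-view. So $\bar\pi$ is determined by the color and the $D$-view, where $D=n+8p$.

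*Step 2: The strategy.* Define *candidates* $\bar\sigma_j=\sigma_{\min(j,n)}$ for $j<D$ and $\bar\sigma_j=\bar\pi$ for $j\ge D$. There is a constant $C$, independent of $n$, such that:

(a) Each candidate action $u$ at $z$ either equals $\bar\pi(z)$, so that $g(z,u)=0$, or has $g(z,u)\ge\theta$.

(b) $g(z,\bar\sigma_j(z))\le C\gamma^j$.

(c) For $j\ge0$, the color and the $j$-view determine an estimate of $W(z)$ accurate to $C\gamma^j$.

Properties (a) and (b) follow from (10) and (11). For (c), use $V_{\min(j,n)}$ when $j<D$. When $j\ge D$, follow $\bar\pi$ for $j-D$ steps and then use $V_n$.

For a sequence of length $i$ visiting $z_0=z,\dots,z_i$, set

$$G_z(\boldsymbol u)=\sum_{l<i}\gamma^lg(z_l,u_l)=W(z)-\ell_z(\boldsymbol u)-\gamma^iW(z_i).$$

If $i\le j$, then by (c) the $j$-view gives an estimate $\hat G_z(\boldsymbol u)$ accurate to $2C\gamma^j$. Put

$$\nu=\max\{2\gamma^2,\gamma+\gamma^4\}<1,\qquad K=\frac2{1-\nu},\qquad \eta=\frac\theta{4K}.$$

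Let $\pi_1=\bar\sigma_1$. For $j\ge2$, let $\boldsymbol a$ start with $\pi_{j-1}(z)$ and $\boldsymbol b$ with $\bar\sigma_j(z)$, each followed by $\Pi_{j-1}$ from the resulting state. Set $\pi_j(z)=\bar\sigma_j(z)$ if

$$\hat G_z(\boldsymbol b|_i)+4C\gamma^j+\eta\le\hat G_z(\boldsymbol a|_i)\quad\text{for all }1\le i\le j, \tag{12}$$

and $\pi_j(z)=\pi_{j-1}(z)$ otherwise. This defines a stagewise strategy. All its actions are candidates, so their gaps $g$ are nonnegative.

*Step 3: The rate.* If (12) holds, then $\Pi_j(z)=\boldsymbol b$. If it fails at $i$, then $\Pi_j(z)=\boldsymbol a$ and $G_z(\boldsymbol a|_i)\le G_z(\boldsymbol b|_i)+8C\gamma^j+\eta$. By (b), in either case there are $i\in\{1,\dots,j\}$ and a successor $z'$ with

$$G_z(\Pi_j(z)|_i)\le\xi_j+\gamma G_{z'}(\Pi_{j-1}(z')|_{i-1}),\qquad \xi_j=9C\gamma^j+\eta. \tag{13}$$

This also holds for $j=1$.

Let $E_j=\sup_zG_z(\Pi_j(z))$, so $E_0=0$. Every prefix of $\Pi_j(z)$ of length at most two has $G_z\le\xi_j+\gamma E_{j-1}$. If $i\ge2$ in (13), this is immediate. If $i=1$, the first term is at most $\xi_j$ and the remaining terms sum to at most $\gamma E_{j-1}$.

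Apply this prefix bound to the right side of (13) when $i\in\{2,3\}$, and note that $\gamma\xi_{j-1}\le\xi_j$. The actions after the first $i$ contribute at most $\gamma^iE_{j-i}$. Therefore

$$G_z(\Pi_j(z))\le\begin{cases}
\xi_j+\gamma E_{j-1},&i=1,\\
2\xi_j+\gamma^2E_{j-2}+\gamma^iE_{j-i},&i=2,3,\\
\xi_j+\gamma E_{j-1}+\gamma^iE_{j-i},&i\ge4.
\end{cases}$$

Induction now gives

$$E_j\le22C(q^j-\gamma^j)+K\eta. \tag{14}$$

Indeed, the terms in $\eta$ total at most $(2+\nu K)\eta=K\eta$. For the other terms, use $\gamma^lq^{j-l}=2^{-l/2}q^j$. In the first case it suffices that $9\gamma^j\le22(1-2^{-1/2})q^j$, which holds for $j\ge1$. In the other cases, the coefficients of $22Cq^j$ sum to at most 1, so the total is at most $22C(q^j-2\gamma^j)+18C\gamma^j$.

*Step 4: The loss.* Fix an integer $h$ with $w_h\le1/(4K)$. For large $d$, let $n\ge1$ be the largest integer such that $22Cq^{d-h}\le\theta/4$. Then $w_n=O(q^d)$.

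By (14), $E_j\le\theta/2$ for $j\ge d-h$, so (a) forces $\pi_j=\bar\pi$ at these levels. Every packet thus has $G\le\gamma^hE_{d-h}\le\gamma^h\theta$. Sum over successive packets. Under any schedule, the return $R$ from a transmission at any $z$ then satisfies

$$0\le W(z)-R\le w_h\theta\le\eta. \tag{15}$$

Hence $\varepsilon\le w_n+\eta=O(q^d)$. For the finitely many remaining $d$, always send the same action, which is stagewise and monotone.

*Step 5: Monotonicity.* Fix a schedule $S$ and $t'\in S$. For $z$ at time $t'-i$ and $i\le j\le d$, let $F_j(z)$ be the return of applying $\Pi_j(z)|_i$ and then running the strategy under $S$ from $t'$. We show by induction on $i$ that $F_j(z)\ge F_{j-1}(z)$ whenever $i<j\le d$.

For $i=0$ the returns agree. For $i\ge1$, the induction hypothesis at the successor state shows that applying $\boldsymbol a|_i$ yields at least $F_{j-1}(z)$. If (12) fails, then $\Pi_j(z)=\boldsymbol a$ and we are done. If it holds, then by (15) and the accuracy of $\hat G$,

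$$F_j(z)\ge W(z)-G_z(\boldsymbol b|_i)-\eta\ge W(z)-G_z(\boldsymbol a|_i).$$

By (15) again, the right side is at least the return obtained with $\boldsymbol a|_i$. This completes the induction.

Inserting an instant $k$ between consecutive instants $t<t'$ changes the return from time $k$ from $F_{d-(k-t)}(z)$ to $F_d(z)$, which is no smaller. For general $S\subsetneq S'$, insert the additional instants in increasing order. The resulting runs agree with the run under $S'$ on growing initial intervals, so their returns converge to $R_0^{S'}$. The strategy is therefore monotone.

This proves (ii). Part (iii) follows from (ii), (7) and $\varepsilon_d\le w_0$. ∎

## V. Conclusions

The anomaly found in [1] is shared by every deterministic strategy with the same lookahead, packet length and per-transmission guarantee as COP, once $d$ is large. Removing it multiplies the worst-case loss by $(1+o(1))d$, and GOP attains this price. For stagewise strategies the price is exponential in $d$, and above $\gamma=1/\sqrt2$ their loss cannot tend to zero.

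Our lower bounds restrict lookahead, so they do not apply to planners limited only in their number of expansions. We have not treated randomized strategies judged by expected return, nor found the exact price for memoryless strategies that are not stagewise. We also leave open whether the stagewise loss tends to zero at $\gamma=1/\sqrt2$, and whether the clock is needed in Theorem 4(ii).
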